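# Diffusion with Local Adam on Strongly Convex Risks: A Sharp Threshold Between Convergence and Arbitrary Mean Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized training, each agent often runs its own copy of Adam and shares only its model. We study this scheme for $K$ agents with strongly convex risks of condition number at most $\kappa$. The gradient noise is additive and Gaussian, with levels that may depend on the agent and the coordinate. The behavior changes at $\kappa_K=(\sqrt K+1)/(\sqrt K-1)$. Below this value, with polynomially decaying step sizes, all agents converge almost surely to one deterministic point. This point is the common minimizer when the risks have one. Above this value, every smooth flow that points into a ball occurs exactly, up to a time scale, as the small-step mean dynamics on an attracting subspace. This holds for suitable noise levels and suitable risks that all have the same minimizer. The results cover Adam with $\varepsilon>0$, $\beta_1^2<\beta_2$ and $0.95\le\beta_2<1$. They also cover every odd, bounded, coordinatewise optimizer with fading memory and increasing mean response.

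**Index Terms**—diffusion learning, Adam, multi-agent optimization, decentralized meta-learning, stochastic approximation

## I. INTRODUCTION AND RELATED WORK

Let $K$ agents be placed on a connected graph, and let agent $k$ observe noisy gradients of a risk $J_k:\mathbb R^M\to\mathbb R$. Given positive weights $p_k$ that sum to one, the agents wish to minimize

$$J(w)=\sum_{k=1}^K p_kJ_k(w).\tag{1}$$

In the diffusion strategy [2], each agent takes a local step and then averages its model with those of its neighbors. With small stochastic gradient steps, the agents agree quickly and their centroid descends $J$ as a centralized method would. Kayaalp, Vlaski and Sayed [1] establish this for non-convex meta-learning risks.

The regression experiment of [1], however, uses Adam [3] for the local step. From its success, the authors suggest that their analysis carries over to Adam and other optimizers. The question matters beyond meta-learning, since local adaptive optimizers combined with model averaging are also used to train language models [4], [5].

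Some obstructions are known. Adam can fail on a single agent when the gradient distribution is skewed [6]. The closest results to ours are those of Chen et al. [7] and Wang et al. [8]. They show that agent-specific adaptive rates can bias decentralized and federated solutions, and they propose corrections. The bias arises because agents with different minimizers receive the wrong weights. These works do not determine when the uncorrected scheme has a limit, or whether it is safe when the agents share a minimizer. In a different direction, Charles and Rush [9] show that several local gradient steps need not produce a gradient field.

A separate literature shows that aggregating well-behaved individuals can produce arbitrary behavior. Examples include excess demand [10], competing species [11] and learning in games [12]. From Smale [11] we take the idea of placing a prescribed flow on an attracting invariant set. In our setting the agents cooperate and have the same optimum, and we identify the exact condition number at which such behavior becomes possible.

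**Contributions.** We assume strongly convex risks, additive Gaussian gradient noise and small or decaying step sizes. The optimizer belongs to a class, specified in Assumptions 3 and 4, that contains Adam with its default parameters. Define

$$\kappa_K=\frac{\sqrt K+1}{\sqrt K-1},\qquad \kappa_1=\infty.\tag{2}$$

- For $\kappa<\kappa_K$, we construct a global Lyapunov function and prove almost sure convergence under decaying step sizes (Theorem 1).
- For $\kappa>\kappa_K$, we realize any smooth inward-pointing flow on a ball as the mean dynamics, using risks with a common minimizer (Theorem 2). The stochastic iterates follow its attractors with high probability (Corollary 1).
- We find the exact level of mismatch between the agents' effective learning rates at which a common minimizer can lose stability (Corollary 2).

The threshold (2) depends on neither the graph nor the choice of optimizer within the class. It is about $5.83$ for two agents and $1.38$ for forty. Thus the agreement result of [1] has an analogue for Adam, but its stationarity result fails even on well-conditioned, strongly convex problems.

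## II. DIFFUSION WITH LOCAL OPTIMIZERS

A coordinatewise optimizer is a function $U(z)$ of a scalar gradient history $z=(z_0,z_1,\dots)$, listed with the most recent entry first. We only evaluate $U$ on histories of at most polynomial growth. On vector histories, it acts separately on each coordinate. Adam corresponds to

$$U(z)=\frac{m}{\sqrt v+\varepsilon},\qquad m=(1-\beta_1)\sum_{l\ge0}\beta_1^lz_l,\qquad v=(1-\beta_2)\sum_{l\ge0}\beta_2^lz_l^2.\tag{3}$$

**Algorithm 1** (Diffusion with a local optimizer). Start from deterministic models $w_{k,0}$. At iteration $i\ge1$, each agent $k$ draws a stochastic gradient $g_{k,i}$ at $w_{k,i-1}$ and computes

$$u_{k,i}=U(g_{k,i},g_{k,i-1},\dots,g_{k,1},0,0,\dots)+r_{k,i},\tag{4a}$$

$$w_{k,i}=\sum_{\ell=1}^K a_{\ell k,i}\,\big(w_{\ell,i-1}-\mu_iu_{\ell,i}\big).\tag{4b}$$

The term $r_{k,i}$ is a function of the gradients seen so far. It accounts for start-up effects such as Adam's bias correction. The optimizer states are never exchanged.

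The step sizes are $\mu_i=\mu i^{-\theta}$, with $0<\mu\le1$ and $0\le\theta\le1$. The case $\theta=0$ gives a constant step size. We write $t_i=\mu_1+\dots+\mu_i$.

## III. PERFORMANCE RESULTS

All proofs are given in the appendices.

### A. Assumptions

**Assumption 1 (Condition number).** Each $J_k$ is twice continuously differentiable, and there is $\nu_k>0$ such that $\nu_kI\preceq\nabla^2J_k(w)\preceq\kappa\nu_kI$ for all $w$.

We use the abbreviation $s=(\kappa-1)/(\kappa+1)$. The inequality $\kappa<\kappa_K$ is equivalent to $s\sqrt K<1$.

**Assumption 2 (Gradient noise).** We have $g_{k,i}=\nabla J_k(w_{k,i-1})+\xi_{k,i}$, where the vectors $\xi_{k,i}\sim\mathcal N(0,\Sigma_k)$ are independent. The noise levels $\sigma_{kj}=\sqrt{(\Sigma_k)_{jj}}$ are positive.

**Assumption 3 (Bounded optimizer with fading memory).** The function $U$ is odd. For some $B>0$ and $\lambda\in(0,1)$,

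$$|U(z)|\le B,\qquad |U(z)-U(z')|\le B\sum_{l\ge0}\lambda^l|z_l-z_l'|,\qquad \|r_{k,i}\|\le B\lambda^i.$$

The *response* of the optimizer to a mean gradient $g$ at noise level $\sigma>0$ is

$$\varphi_\sigma(g)=\mathbb E\,U(g+\sigma\zeta_0,\ g+\sigma\zeta_1,\dots),$$

where the $\zeta_l$ are independent standard normal variables.

**Assumption 4 (Increasing response).** We have $\varphi_\sigma'(g)>0$ for all $g\in\mathbb R$ and $\sigma>0$.

**Assumption 5 (Combination matrices).** The matrices $A_i=[a_{\ell k,i}]$ are deterministic and satisfy $A_i^{\mathsf T}\mathbb 1=\mathbb 1$ and $A_ip=p$. Moreover, $\|A_lA_{l+1}\cdots A_i-p\mathbb 1^{\mathsf T}\|\le B\lambda^{i-l}$ for $l\le i$.

There is no loss in using the same $B$ and $\lambda$ in Assumptions 3 and 5. Assumption 5 holds for any fixed primitive left-stochastic matrix with Perron vector $p$. It also holds when that matrix is applied periodically, with local updates in between.

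### B. Mean Dynamics

**Lemma 1 (Regularity of the response).** *Under Assumption 3, $\varphi_\sigma$ is odd, bounded, Lipschitz and infinitely differentiable. The map $\sigma\mapsto\varphi_\sigma'(0)$ is continuous and tends to zero as $\sigma\to\infty$.*

**Lemma 2 (Adam belongs to the class).** *Let $\varepsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Then Adam, with or without bias correction, satisfies Assumption 3, and $\varphi_\sigma'(0)>0$. It satisfies Assumption 4 if, in addition, $\beta_2\ge0.95$ or $\beta_1=\beta_2$.*

The case $\beta_1=0$ is RMSProp. Coordinatewise clipping of the gradient or of the momentum also satisfies both assumptions, because its response is a Gaussian smoothing of the clipping function.

Define the centroid $w_{c,i}=\sum_kp_kw_{k,i}$ and the *mean dynamics*

$$\dot w=-F(w),\qquad F_j(w)=\sum_{k=1}^Kp_k\,\varphi_{\sigma_{kj}}\big(\partial_jJ_k(w)\big).\tag{5}$$

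For one agent running Adam, this is an instance of the Adam vector field of [13]. The field $F$ is bounded and Lipschitz. Denote the flow of (5) by $\Phi_t$, and set

$$E_n(T)=\max\big\{\|w_{c,i}-\Phi_{t_i-t_n}(w_{c,n})\|:\ t_n\le t_i\le t_n+T\big\}.$$

**Lemma 3 (Agreement and tracking).** *Under Assumptions 1–3 and 5, for all $T>0$ and $r\ge1$,*

$$\max_k\|w_{k,i}-w_{c,i}\|\le C\Big(\mu_i+\lambda^i\max_k\|w_{k,0}-w_{c,0}\|\Big),\tag{6}$$

$$\big(\mathbb E\,E_n(T)^r\big)^{1/r}\le C\mu_{n+1}^{1/4},\tag{7}$$

*where $C$ does not depend on $\mu$, $i\ge1$ or $n\ge0$.*

An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods. Its *basin* is the set of points whose trajectories approach it. The next lemma follows the pseudo-trajectory method of [14].

**Lemma 4 (The network follows attractors).** *Under Assumptions 1–3 and 5, let $\mathcal A$ be an attractor of (5) whose basin contains $w_{c,0}$.*

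*(i) If $\theta>0$, the probability that $\operatorname{dist}(w_{k,i},\mathcal A)\to0$ for all $k$ tends to one as $\mu\to0$. The set of limit points of the iterates is almost surely forward invariant under (5).*

*(ii) If $\theta=0$, then for all $\delta,q>0$ there is $T$ with the following property. With probability tending to one as $\mu\to0$, all agents are within $\delta$ of $\mathcal A$ for every $i$ with $T/\mu\le i\le\mu^{-q}$.*

### C. Convergence Below the Threshold

**Theorem 1 (Global convergence).** *Let Assumptions 1–5 hold with $\kappa<\kappa_K$. Then $F$ has a unique zero $w^o$, and $\{w^o\}$ is an attractor of (5) with basin $\mathbb R^M$. If $\theta>0$, then for every $\mu\in(0,1]$ and all initial models,*

$$w_{k,i}\to w^o\quad\text{almost surely, for every }k.$$

*Moreover, for every $w\in\mathbb R^M$,*

$$\|w^o-w\|\le\frac1{1-s\sqrt K}\Big(\sum_k\frac{\|\nabla J_k(w)\|^2}{\nu_k^2}\Big)^{1/2}.\tag{8}$$

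*In particular, if the risks have a common minimizer, then $w^o$ is that minimizer.*

The field $F$ is generally not a gradient. The proof constructs a function $V$ such that $\|\nabla V-F\|\le s\sqrt K\,\|F\|$ everywhere, and this explains the form of the threshold.

Since $\kappa_1=\infty$, Theorem 1 also settles the two usual baselines for every $\kappa$. A non-cooperative agent converges to its own minimizer. A central optimizer fed with the averaged gradients converges to the minimizer of (1).

### D. Arbitrary Dynamics Above the Threshold

Let $\iota x=K^{-1/2}(x,\dots,x)$ be the diagonal embedding of $\mathbb R^n$ into $\mathbb R^{Kn}$. It is an isometry.

**Theorem 2 (Universality).** *Let $K\ge2$ and $\kappa>\kappa_K$. Fix an optimizer and combination matrices that satisfy Assumptions 3–5. Let $f:\mathbb R^n\to\mathbb R^n$ be any smooth vector field with $\langle x,f(x)\rangle<0$ on the unit sphere.*

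*Then there are smooth risks on $\mathbb R^{Kn}$ and noise levels, satisfying Assumptions 1 and 2, and a constant $\eta>0$ such that:*

*(a) All $K$ risks have the same minimizer. It can be chosen as $\iota x^o$ for any zero $x^o$ of $f$ in the unit ball.*

*(b) The closed unit ball of $\mathbb R^{Kn}$ is forward invariant under (5). All trajectories in it approach the subspace $\iota\mathbb R^n$ exponentially fast.*

*(c) On that subspace, the mean dynamics is exactly the prescribed one:*

$$-F(\iota x)=\eta^2\,\iota f(x),\qquad\|x\|\le1.\tag{9}$$

*Assumption 4 may be replaced here by the condition that $\varphi'_\sigma(0)>0$ for some $\sigma$.*

A zero $x^o$ exists by Brouwer's theorem. The inward condition does not restrict what can happen inside the ball. Any smooth field on a compact region can be rescaled into the ball and then modified near the sphere. By the last sentence of the theorem, the result applies to Adam for all $\varepsilon>0$ and $\beta_1^2<\beta_2<1$.

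**Corollary 1 (Behavior of the iterates).** *In the instance of Theorem 2, let $\mathcal A$ be an attractor of $\dot x=f(x)$ in the open unit ball. Then $\iota\mathcal A$ is an attractor of (5). Its basin contains $\iota x$ for every $x$ in the unit ball that lies in the basin of $\mathcal A$. Lemma 4 therefore applies to $\iota\mathcal A$.*

The agents can thus agree with one another and move together along a limit cycle, a torus or a chaotic attractor. Under Assumption 4, each of them would have found the common minimizer alone.

The cause is a mismatch between effective learning rates. Define the *gains* $d_{kj}=p_k\nu_k\varphi'_{\sigma_{kj}}(0)$. Let the *mismatch* $\rho\ge0$ be their largest coefficient of variation across agents:

$$1+\rho^2=\max_j\frac{K\sum_kd_{kj}^2}{\big(\sum_kd_{kj}\big)^2}.$$

Positive gains always have $\rho<\sqrt{K-1}$ when $K\ge2$.

**Corollary 2 (Sharp tolerance for mismatch).** *Let $\kappa>1$, put $\rho_\kappa=2\sqrt\kappa/(\kappa-1)$, and let Assumptions 3–5 hold.*

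*(a) Under Assumptions 1 and 2, if $\rho<\rho_\kappa$, then a common minimizer of the risks is a locally exponentially stable equilibrium of (5).*

*(b) If $\rho_\kappa<\rho<\sqrt{K-1}$, the instance in Theorem 2 can be chosen with mismatch $\rho$. There are also quadratic risks, satisfying Assumption 1 and having mismatch $\rho$, whose common minimizer is linearly unstable for (5).*

Consequently, any nonzero mismatch is harmful on some problem. To guarantee local stability for large $\kappa$, the gains must agree to relative accuracy about $2/\sqrt\kappa$. Equalizing the noise does not remove the threshold, because unequal gradients also create unequal learning rates.

**Corollary 3 (Identical noise).** *Let Assumptions 3–5 hold with $p_k=1/K$. Let $K\ge3$ be odd, let $\kappa>\kappa_K$, and fix any $\sigma>0$. Then parts (b) and (c) of Theorem 2 hold for some smooth risks satisfying Assumption 1, with $\Sigma_k=\sigma^2I$ for every agent. These risks need not share a minimizer.*

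## IV. EXAMPLES

### A. A Limit Cycle

Take $n=2$ and $f(x)=(\tfrac14-\|x\|^2)x+(-x_2,x_1)$. The circle of radius $1/2$ attracts every nonzero point of the unit ball. Since $6>\kappa_2$, Theorem 2 gives two risks on $\mathbb R^4$ with condition number at most $6$, both minimized at the origin.

Start both agents at $\iota x$ with $0<\|x\|\le1$, and take $\theta>0$. With probability tending to one as $\mu\to0$, their limit points form a nonempty forward invariant subset of the embedded circle. This subset must be the whole circle. The agents therefore orbit the minimizer forever, although the step sizes vanish. This happens even on the complete graph.

### B. Regression and Meta-Learning

Instability also occurs with moderate constants. Let $K=M=3$ and $p_k=1/3$. At agent $k$, feature $k$ has standard deviation $3$, and the other two features have standard deviation $1$. Feature $k$ has correlation $-0.9$ with each of the other two, which have correlation $0.9$ with each other.

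Write the feature covariance as $H_k=S_kC_kS_k$, where $S_k$ is diagonal and $C_k$ is the correlation matrix. The eigenvalues of $C_k$ are $2.8$, $0.1$ and $0.1$. Take $J_k(w)=\frac12w^{\mathsf T}H_kw$ and $\Sigma_k=H_k$. This noise covariance equals the gradient covariance at the optimum of well-specified least squares with unit label noise.

By scaling and formula (10) below, $\sigma\varphi'_\sigma(0)$ tends to a constant $c>0$, independent of $\sigma$, as Adam's $\varepsilon$ tends to zero. Hence

$$DF(0)\ \longrightarrow\ \frac c3\sum_kC_kS_k=\frac c3\begin{pmatrix}5&-2.7&-2.7\\-2.7&5&-2.7\\-2.7&-2.7&5\end{pmatrix}.$$

The vector $\mathbb 1$ has eigenvalue $-0.4c/3$. The true parameter is therefore unstable for (5) when $\varepsilon$ is small.

The same example applies to Dif-MAML [1] with Adam in the outer loop. Give agent $k$ one quadratic task with Hessian $\eta H_k$ and additive gradient noise of covariance $H_k$. With inner step size $\alpha$, the stochastic meta-gradient is $\eta H_k(I-\alpha\eta H_k)^2w$ plus Gaussian noise. The covariance of this noise tends to $H_k$ as $\eta\to0$. For every fixed $\alpha$, the unstable eigenvalue persists when $\eta$ is small.

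## V. CONCLUSION AND FUTURE WORK

Under Assumptions 1–5, diffusion with local Adam has a sharp threshold. Below $\kappa_K$, its mean dynamics always converges. Above $\kappa_K$, strong convexity and a shared minimizer no longer prevent arbitrary flows on an attracting subspace.

The instances in Theorem 2 are worst-case constructions. Their gradients are small relative to the noise, the embedded flow is slow, and near the threshold the gains differ by a large factor. The theorem thus does not conflict with the successful experiment in [1].

We leave open the boundary case $\kappa=\kappa_K$ and whether quadratic risks suffice for approximate universality. The thresholds for state-dependent noise and for matrix preconditioners are also open.

## APPENDIX A: PROOF OF LEMMA 1

Oddness, boundedness and the Lipschitz property follow directly from Assumption 3.

Let $U_N(z)=U(z_0,\dots,z_{N-1},0,\dots)$, so that $U_0=0$, and put $\Delta_N=U_N-U_{N-1}$. Then

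$$|\Delta_N(z)|\le\min\{2B,\ B\lambda^{N-1}|z_{N-1}|\},\qquad \varphi_\sigma(g)=\sum_{N\ge1}\mathbb E\,\Delta_N(g+\sigma\zeta).$$

Differentiating the $N$-dimensional Gaussian density gives

$$\frac{d^r}{dg^r}\mathbb E\,\Delta_N(g+\sigma\zeta)=\Big(\frac{\sqrt N}\sigma\Big)^r\,\mathbb E\Big[\Delta_N(g+\sigma\zeta)\,\mathrm{He}_r\Big(N^{-1/2}\sum_{l<N}\zeta_l\Big)\Big],$$

where $\mathrm{He}_r$ is the Hermite polynomial of degree $r$. By Cauchy–Schwarz, the absolute value is at most

$$(\sqrt N/\sigma)^r\sqrt{r!}\,B\lambda^{N-1}\sqrt{g^2+\sigma^2}.$$

These bounds are summable in $N$, locally uniformly in $(g,\sigma)$. This proves smoothness in $g$ and continuity of $\varphi'_\sigma(0)$ in $\sigma$.

For $r=1$ and $g=0$, the $N$th term is at most $B\sqrt N\min\{2/\sigma,\lambda^{N-1}\}$. Dominated convergence gives $\varphi_\sigma'(0)\to0$ as $\sigma\to\infty$. ∎

## APPENDIX B: PROOF OF LEMMA 2

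Put $a_l=(1-\beta_1)\beta_1^l$, $b_l=(1-\beta_2)\beta_2^l$ and $q=1-\beta_2$.

**Assumption 3.** The function (3) is odd. Cauchy–Schwarz gives $|m|\le B_0\sqrt v$, where $B_0^2=\sum_la_l^2/b_l<\infty$. Thus $|U|\le B_0$. Since $\sqrt v$ is a weighted Euclidean norm of $z$,

$$|U(z)-U(z')|\le\varepsilon^{-1}\sum_l\big(a_l+B_0\sqrt{b_l}\big)|z_l-z'_l|.$$

With bias correction, the update at time $i$ is

$$\frac{\sqrt{1-\beta_2^i}}{1-\beta_1^i}\cdot\frac{m}{\sqrt v+\varepsilon\sqrt{1-\beta_2^i}}.$$

It differs from $U$ by $O(\beta_1^i+\beta_2^i)$, uniformly in $z$.

**The derivative.** Let $z_l=g+\xi_l$, with independent $\xi_l\sim\mathcal N(0,\sigma^2)$. Set

$$\tilde m=\sum_lb_lz_l,\qquad h(v)=v^{-1/2}(\sqrt v+\varepsilon)^{-2}.$$

We have $\tilde m^2\le v$ and $|h'(v)|\le3h(v)/(2v)$. Also $v\ge b_N\sum_{l\le N}z_l^2$ for every $N$, so $v$ has negative moments of all orders. This justifies the differentiations and integrations by parts below. Differentiating (3) in $g$ gives

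$$\varphi_\sigma'(g)=\mathbb E\big[h(v)\,(\varepsilon\sqrt v+v-m\tilde m)\big].\tag{10}$$

At $g=0$, sign symmetry removes the cross terms in $m\tilde m$. Therefore

$$\mathbb E[h(v)(v-m\tilde m)]=\sum_l(1-a_l)b_l\,\mathbb E[h(v)z_l^2]>0,$$

and $\varphi'_\sigma(0)>0$.

**Monotonicity.** Write $v-m\tilde m=S-(m-\tilde m)\tilde m$, where

$$S=v-\tilde m^2=\sum_lb_l(z_l-\tilde m)^2=\sum_lb_l\xi_l(z_l-\tilde m),\qquad m-\tilde m=\sum_l(a_l-b_l)\xi_l.$$

If $\beta_1=\beta_2$, then $m=\tilde m$, and (10) is positive.

In general, we use the Gaussian identity $\mathbb E[\xi_lG]=\sigma^2\mathbb E[\partial_{z_l}G]$. Since $b_l\le q$, we have $|\sum_lb_l^2z_l(z_l-\tilde m)|\le q\sqrt{vS}\le qv$. Hence

$$\mathbb E[Sh]=\sigma^2\sum_lb_l\,\mathbb E\big[(1-b_l)h+2b_lz_l(z_l-\tilde m)h'\big]\ge\sigma^2(1-4q)\,\mathbb Eh.$$

Next, $\sum_l(a_l-b_l)b_l\le q$ and $\sum_l(a_l-b_l)^2\le1+q$. The second inequality gives $|\sum_l(a_l-b_l)b_lz_l|\le\sqrt{q(1+q)v}$. Hence

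$$\mathbb E[(m-\tilde m)\tilde mh]=\sigma^2\sum_l(a_l-b_l)\,\mathbb E\big[b_lh+2\tilde mb_lz_lh'\big]\le\sigma^2\big(q+3\sqrt{q(1+q)}\big)\mathbb Eh.$$

Combining the two bounds,

$$\varphi'_\sigma(g)\ge\sigma^2\big(1-5q-3\sqrt{q(1+q)}\big)\,\mathbb Eh.$$

The bracket exceeds $0.06$ when $q\le0.05$. ∎

## APPENDIX C: PROOF OF LEMMA 3

**Agreement.** Collect the models and updates as the columns of matrices $W_i$ and $\mathcal U_i$. Unrolling (4b) gives

$$W_i-w_{c,i}\mathbb 1^{\mathsf T}=(W_0-w_{c,0}\mathbb 1^{\mathsf T})(A_1\cdots A_i-p\mathbb 1^{\mathsf T})-\sum_{l=1}^i\mu_l\,\mathcal U_l(A_l\cdots A_i-p\mathbb 1^{\mathsf T}).$$

The updates are bounded, and $\mu_l\le(1+i-l)\mu_i$ for $l\le i$. This proves (6). The centroid moves by at most $C\mu_i$ at step $i$, so

$$\|w_{k,i-1-l}-w_{c,i-1}\|\le C\big((1+l)^2\mu_i+\lambda^{i-l}\big),\qquad0\le l<i.\tag{11}$$

**Freezing the model.** Extend the noise to times $i\le0$ by independent copies, and define

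$$G_i(w)=\sum_kp_k\,U\big(\nabla J_k(w)+\xi_{k,i},\ \nabla J_k(w)+\xi_{k,i-1},\dots\big)-F(w).$$

This function is uniformly bounded and uniformly Lipschitz in $w$. It has mean zero for each fixed $w$. It is $C\lambda^l$-Lipschitz in the noise at time $i-l$. The centroid satisfies

$$w_{c,i}=w_{c,i-1}-\mu_i\big[F(w_{c,i-1})+G_i(w_{c,i-1})+e_i\big],\qquad\|e_i\|_{L^r}\le C(\mu_i+i\lambda^i).\tag{12}$$

To obtain the bound on $e_i$, apply Assumption 3. Use (11) for the lags $l<i$, and use $\|\nabla J_k(w_{c,i-1})\|\le Ci$ for the zero-padded lags $l\ge i$. Over the window $t_n<t_i\le t_n+T$, the sum of $\mu_i\|e_i\|$ is at most $C\mu_{n+1}$ in $L^r$.

**Averaging.** Divide the window into blocks of $N=\lceil\mu_{n+1}^{-1/2}\rceil$ iterations. For a complete block that starts after time $b$, put

$$X_b=\sum_{i=b+1}^{b+N}\mu_iG_i(w_{c,b}).$$

Condition on the noise up to time $b$. Then $X_b$ is a $C\mu_{b+1}\sqrt N$-Lipschitz function of the Gaussian noise in the block. By Gaussian concentration, it differs from its conditional mean by at most $C\mu_{b+1}\sqrt N$ in $L^r$.

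To bound that mean, keep $w_{c,b}$ fixed and replace the noise up to time $b$ inside $G_i$ by an independent copy. The conditional mean becomes zero, and $G_i$ changes by $O(\lambda^{i-b})$ in $L^r$. Hence $\|X_b\|_{L^r}\le C\mu_{b+1}\sqrt N$.

Restoring the arguments $w_{c,i-1}$ changes $X_b$ by at most $CN^2\mu_{b+1}\mu_{n+1}$. A partial block contributes at most $CN\mu_{n+1}$. Since the step sizes do not increase,

$$N\sum_b\mu_{b+1}\le T+N\mu_{n+1}\le T+2.$$

The largest partial sum of $\mu_i(G_i(w_{c,i-1})+e_i)$ over the window therefore has $L^r$ norm at most

$$C\big(N^{-1/2}+N\mu_{n+1}\big)\le C\mu_{n+1}^{1/4}.$$

The exact flow satisfies the Euler recursion with error $O(\mu_i^2)$ per step. Comparing it with (12) and applying the discrete Gronwall inequality proves (7). ∎

## APPENDIX D: PROOF OF LEMMA 4

Apply Markov's inequality to (7) with $r$ large, and sum over $n$. For every $T$ we obtain the following.

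- If $\theta>0$, then $E_n(T)\to0$ almost surely, and $\sup_nE_n(T)\to0$ in probability as $\mu\to0$.
- If $\theta=0$, then $\max_{n\le\mu^{-q}}E_n(T)\to0$ in probability as $\mu\to0$.

Take $\delta$ so small that the closed $\delta$-neighborhood of $\mathcal A$ is attracted uniformly. Let $\mathcal K$ be the union of this neighborhood and $\{w_{c,0}\}$. Choose $T>0$ such that $\operatorname{dist}(\Phi_t(w),\mathcal A)\le\delta/2$ for all $w\in\mathcal K$ and $t\ge T$.

Suppose that $E_n(2T+2)\le\delta/2$ for all relevant $n$. We claim that $\operatorname{dist}(w_{c,i},\mathcal A)\le\delta$ whenever $t_i\ge T$. If $t_i\le2T+2$, compare with the flow started at time zero. Otherwise, choose $n$ with $T\le t_i-t_n\le T+1$. Then $t_n\ge T$, so $w_{c,n}\in\mathcal K$ by induction, and comparison with the flow started at $w_{c,n}$ proves the claim. Since $\delta$ can be decreased, the claim and (6) give (ii).

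Now let $\theta>0$. On the same event, the centroid eventually stays in $\mathcal K$. Given $\delta'>0$, choose $T'$ such that $\Phi_t(\mathcal K)$ lies within $\delta'$ of $\mathcal A$ for $t\ge T'$. Since $E_n(T'+1)\to0$, we get $\limsup_i\operatorname{dist}(w_{c,i},\mathcal A)\le\delta'$. With (6), this proves the convergence in (i).

Finally, suppose that $w_{c,n_j}\to w$, and fix $t>0$. Choose $i_j$ with $t_{i_j}-t_{n_j}\to t$. Then $w_{c,i_j}\to\Phi_t(w)$, which proves forward invariance. ∎

## APPENDIX E: PROOF OF THEOREM 1

**Step 1: The equilibrium.** Put $c_k=\nu_k(\kappa+1)/2$ and

$$\tau_k(w)=w-\nabla J_k(w)/c_k,\qquad\psi_{kj}(u)=p_k\varphi_{\sigma_{kj}}(c_ku).$$

Then $\|D\tau_k\|\le s$, and each $\psi_{kj}$ is odd with positive derivative. In this notation,

$$F_j(w)=\sum_k\psi_{kj}\big(w_j-\tau_{kj}(w)\big).$$

For $y\in\mathbb R^K$, the equation $\sum_k\psi_{kj}(u-y_k)=0$ has a unique root $u=m_j(y)$. It lies between the smallest and largest entries of $y$. By implicit differentiation, the partial derivatives of $m_j$ are positive and sum to one. Thus $|m_j(y)-m_j(y')|\le\max_k|y_k-y_k'|$.

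Define $T_j(w)=m_j(\tau_{1j}(w),\dots,\tau_{Kj}(w))$. Then

$$\|T(w)-T(w')\|^2\le\sum_k\|\tau_k(w)-\tau_k(w')\|^2\le Ks^2\|w-w'\|^2.$$

So $T$ is a contraction. Its fixed points are exactly the zeros of $F$, which gives a unique $w^o$.

For any $w$, we have $|w_j^o-w_j|\le\max_k|\tau_{kj}(w^o)-w_j|$. Therefore

$$\|w^o-w\|\le\Big(\sum_k\|\tau_k(w^o)-w\|^2\Big)^{1/2}\le s\sqrt K\,\|w^o-w\|+\Big(\sum_k\frac{\|\nabla J_k(w)\|^2}{c_k^2}\Big)^{1/2}.$$

Since $c_k\ge\nu_k$, this proves (8).

**Step 2: A Lyapunov function.** In the spirit of the gap function of Nikaidô and Isoda [15], define

$$V(w)=\sum_{j=1}^M\int_{T_j(w)}^{w_j}\sum_k\psi_{kj}\big(u-\tau_{kj}(w)\big)\,du.$$

The $j$th integrand increases in $u$ and vanishes at $T_j(w)$. Hence each integral is nonnegative, and $V$ vanishes only at $w^o$. Set

$$\Delta_{kj}=\psi_{kj}(w_j-\tau_{kj})-\psi_{kj}(T_j-\tau_{kj}).$$

When $V$ is differentiated, the lower limits contribute nothing. We obtain

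$$\nabla V=F-\sum_k(D\tau_k)^{\mathsf T}\Delta_k.$$

For fixed $j$, the numbers $\Delta_{kj}$ all have the sign of $w_j-T_j$, and they sum to $F_j$. It follows that $\sum_k\|\Delta_k\|^2\le\|F\|^2$. By Cauchy–Schwarz,

$$\|\nabla V-F\|\le s\sqrt K\,\|F\|,\qquad\text{and so}\qquad\langle\nabla V,F\rangle\ge(1-s\sqrt K)\|F\|^2.\tag{13}$$

Since $F$ is bounded, $V$ is globally Lipschitz.

**Step 3: Behavior at infinity.** Let $\omega_j=(|w_j|-\max_k|\tau_{kj}(w)|)_+$. Then

$$\|\omega\|\ge\|w\|-\Big(\sum_k\|\tau_k(w)\|^2\Big)^{1/2}\ge(1-s\sqrt K)\|w\|-C.$$

Put $c_0=\min_{k,j}\psi_{kj}(1)>0$. If $\omega_j\ge1$, then $|F_j(w)|\ge c_0$ and $V(w)\ge c_0(\omega_j-1)$. Thus $V$ is coercive, and $\|F\|\ge c_0$ outside some ball.

For every $\ell>0$, it follows that $\|F\|$ is bounded away from zero on $\{V\ge\ell\}$. By (13), there is $\delta_\ell>0$ such that

$$V(\Phi_t(w))\le\max\{\ell,\ V(w)-\delta_\ell\}\qquad\text{for all }w\text{ and all }t\ge1.\tag{14}$$

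Hence $w^o$ attracts every bounded set uniformly.

**Step 4: The iterates.** Let $\theta>0$. Choose deterministic times $n_1<n_2<\cdots$ with $1\le t_{n_{r+1}}-t_{n_r}\le2$. By (14) and the Lipschitz property of $V$,

$$V(w_{c,n_{r+1}})\le\max\{\ell,\ V(w_{c,n_r})-\delta_\ell\}+CE_{n_r}(2).$$

The last term tends to zero almost surely, by (7) and the Borel–Cantelli lemma. Therefore $\limsup_rV(w_{c,n_r})\le\ell$ for every $\ell>0$, and $w_{c,n_r}\to w^o$.

The intermediate centroids converge as well, because $E_{n_r}(2)\to0$ and $w^o$ is a fixed point of the flow. By (6), every agent has the same limit. ∎

## APPENDIX F: PROOF OF THEOREM 2

View $w\in\mathbb R^{Kn}$ as a $K\times n$ matrix with the Frobenius norm. Put $e=\mathbb 1/\sqrt K\in\mathbb R^K$ and $\Pi=I-ee^{\mathsf T}$. Then $\iota x=ex^{\mathsf T}$, and every $w$ decomposes orthogonally as

$$w=ex^{\mathsf T}+y,\qquad x=w^{\mathsf T}e,\qquad y=\Pi w.$$

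We first choose quadratic risks whose restoring forces cancel, to first order, along $\iota\mathbb R^n$. We then place $f$ on that subspace by a small perturbation.

**Step 1: The noise levels.** For a positive vector $d=(d_0,\dots,d_{K-1})$, write

$$\bar d=\sum_ld_l,\qquad s_0=\frac{\bar d}{\sqrt K\,\|d\|}.$$

If $d$ is proportional to $(1,t,\dots,t)$, then $s_0\to1/\sqrt K<s$ as $t\to0$. Fix any positive $d$ with $s_0<s$. It is not constant, because $s<1$.

By Lemma 1 and the intermediate value theorem, $\varphi'_\sigma(0)$ takes every sufficiently small positive value. This uses only that it is positive for some $\sigma$. After scaling $d$ down, we can choose $\sigma_{kj}$ such that

$$p_k\varphi'_{\sigma_{kj}}(0)=d_{k-j},$$

with indices taken modulo $K$. Agent $k$ receives noise level $\sigma_{kj}$ on every entry of row $j$.

Put $\psi_{kj}=p_k\varphi_{\sigma_{kj}}$. The rest of the construction uses only that these functions are smooth and satisfy

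$$\sum_k\psi_{kj}(0)=0,\qquad\psi_{kj}'(0)=d_{k-j}.\tag{15}$$

Let $\psi_k$ act on row $j$ by $\psi_{kj}$, so that $F=\sum_k\psi_k(\nabla J_k)$. The matrices $D_k=\operatorname{diag}(d_{k-j})_{j=1}^K$ satisfy

$$\sum_kD_k=\bar dI,\qquad\sum_kD_k^2=\|d\|^2I,\qquad\|D_ke\|=\|d\|/\sqrt K.$$

**Step 2: Cancelling the restoring force.** Let $R_k$ be the Householder reflection that sends $e$ to $-D_ke/\|D_ke\|$. It is symmetric and has norm one. Set $P_0=\sum_kD_k(I+s_0R_k)$. Then

$$P_0e=\big(\bar d-s_0\sqrt K\|d\|\big)e=0.\tag{16}$$

For every $z\in\mathbb R^K$, Cauchy–Schwarz gives $\sum_k\|D_kz\|\le\sqrt K\|d\|\|z\|$. Hence

$$z^{\mathsf T}P_0z\ge\bar d\|z\|^2-s_0\|z\|\sum_k\|D_kz\|\ge0.$$

Thus $P_0+P_0^{\mathsf T}$ is positive semidefinite, and its quadratic form vanishes at $e$. It therefore annihilates $e$, and (16) gives $P_0^{\mathsf T}e=0$.

Let $\delta=(s-s_0)/2$, and define

$$H_k=I+s_0R_k+\delta\Pi,\qquad P=\sum_kD_kH_k=P_0+\delta\bar d\,\Pi.$$

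These matrices satisfy

$$\|H_k-I\|<s,\qquad Pe=P^{\mathsf T}e=0,\qquad z^{\mathsf T}Pz\ge\delta\bar d\,\|\Pi z\|^2.\tag{17}$$

**Step 3: Solving for the perturbation.** The matrix $Q=\sum_kD_k\Pi D_k$ is positive definite. Indeed, if $z^{\mathsf T}Qz=0$, then every $D_kz$ is a multiple of $e$. Summing over $k$ shows that $z$ is a multiple of $e$. Since $d$ is not constant, $z=0$.

The matrices $\Xi_k=\Pi D_kQ^{-1}$ therefore satisfy $\Pi\Xi_k=\Xi_k$ and $\sum_kD_k\Xi_k=I$. Consider the following equation for $Y\in\mathbb R^K$, with scalar parameters $X$ and $Z$:

$$\sum_k\psi_k(H_ke\,X+\Xi_kY)=-eZ.\tag{18}$$

By (15), it holds at $(X,Y,Z)=0$. At that point, the derivative of the left side in $Y$ is $I$, and its derivative in $X$ is $Pe=0$.

The implicit function theorem gives a smooth local solution $Y=\Upsilon(X,Z)$ with $\Upsilon(0,0)=0$ and $\partial_X\Upsilon(0,0)=0$. By Taylor's formula, $\Upsilon=X^2\Upsilon_1+Z\Upsilon_2$ with smooth $\Upsilon_1$ and $\Upsilon_2$.

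For small $\eta>0$, let $Y_\eta(x)$ be the $K\times n$ matrix whose $r$th column is

$$\eta^{-2}\,\Upsilon\big(\eta(x_r-x_r^o),\ \eta^2f_r(x)\big).$$

The Taylor representation shows that $Y_\eta$ is bounded in $C^2$ on $\{\|x\|\le3\}$, uniformly as $\eta\to0$. Also, $Y_\eta(x^o)=0$.

**Step 4: The risks.** Let $\chi$ be a smooth function that equals one for $\|w\|\le3/2$ and zero for $\|w\|\ge2$. With $w^o=\iota x^o$, define

$$J_k(w)=\frac\eta2\big\langle w-w^o,H_k(w-w^o)\big\rangle+\eta^2\chi(w)\big\langle\Pi w,\ \Xi_kY_\eta(w^{\mathsf T}e)\big\rangle.\tag{19}$$

The Hessian of the second term is $O(\eta^2)$, uniformly on $\mathbb R^{Kn}$. By (17), for small $\eta$,

$$\eta(1-s)I\preceq\nabla^2J_k\preceq\eta(1+s)I.$$

Since $(1+s)/(1-s)=\kappa$, Assumption 1 holds with $\nu_k=\eta(1-s)$.

At $w=ex^{\mathsf T}$ with $\|x\|\le1$, we have $\Pi w=0$. Hence

$$\nabla J_k(ex^{\mathsf T})=\eta H_ke(x-x^o)^{\mathsf T}+\eta^2\Xi_kY_\eta(x).$$

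This vanishes at $x=x^o$, which proves (a).

The $r$th column of this gradient is $H_keX+\Xi_k\Upsilon(X,Z)$, where $X=\eta(x_r-x_r^o)$ and $Z=\eta^2f_r(x)$. By (18), the $r$th column of $F(ex^{\mathsf T})$ is $-\eta^2f_r(x)e$. This proves (c).

**Step 5: Attraction.** On the unit ball, $\nabla J_k(w)-\eta H_k(w-w^o)$ is $O(\eta^2)$ in $C^1$. Expanding $\psi_k$ at zero and using (15) and (17) gives

$$F(w)=\eta Py+\eta^2R_\eta(w),$$

where the Lipschitz constant of $R_\eta$ is bounded independently of $\eta$. By (c), $R_\eta(ex^{\mathsf T})=-ef(x)^{\mathsf T}$. Therefore

$$-F(w)=-\eta Py+\eta^2ef(x)^{\mathsf T}+O(\eta^2\|y\|).$$

Put $c=\delta\bar d/2$. For small $\eta$, (17) now yields

$$\|\dot x-\eta^2f(x)\|\le C\eta^2\|y\|,\qquad\frac12\frac d{dt}\|y\|^2\le-c\eta\|y\|^2.\tag{20}$$

On the unit sphere, where $\|x\|^2=1-\|y\|^2$, it follows that

$$\frac12\frac d{dt}\|w\|^2\le\eta^2\big(\langle x,f(x)\rangle+C\|y\|\big)-c\eta\|y\|^2.$$

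By the inward condition, the bracket is negative when $\|y\|\le y_0$, for some $y_0>0$ independent of $\eta$. When $\|y\|\ge y_0$, the last term dominates for small $\eta$. So the ball is forward invariant, and (20) gives $\|y(t)\|\le\exp(-c\eta t)\|y(0)\|$. This proves (b). ∎

## APPENDIX G: PROOFS OF THE COROLLARIES

**Corollary 1.** By (9), $\iota\mathcal A$ is invariant and attracts the stated points. It remains to find a neighborhood of it in $\mathbb R^{Kn}$ that is attracted uniformly.

Let $\mathcal N$ be a closed $\delta$-neighborhood of $\mathcal A$ that lies in the open unit ball and is attracted uniformly under $\dot x=\eta^2f(x)$. Consider a trajectory of (5) in the unit ball. By (20) and Gronwall's inequality, on any interval $[t,t+T]$ its component $x$ stays within

$$C_T\|y(0)\|\exp(-c\eta t)$$

of the solution of $\dot x=\eta^2f(x)$ started at $x(t)$.

These errors are uniformly small when $\|y(0)\|$ is small, and they tend to zero uniformly as $t\to\infty$. The argument of Appendix D applies with them in place of $E_n(T)$. It gives $\operatorname{dist}(x(t),\mathcal A)\to0$, uniformly over $x(0)\in\mathcal N$ and small $y(0)$. Since $y(t)\to0$ uniformly as well, $\iota\mathcal A$ is an attractor. ∎

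**Corollary 2.** The condition $\rho<\rho_\kappa$ is equivalent to $s\sqrt{1+\rho^2}<1$.

For (a), the Jacobian of $F$ at the common minimizer is

$$\frac{\kappa+1}2\sum_kD_k(I+L_k),\qquad D_k=\operatorname{diag}(d_{kj})_j,\qquad\|L_k\|\le s.$$

Let $\bar D=\sum_kD_k$ and $W_k=\bar D^{-1}D_k$. Then $\sum_kW_k=I$ and $K\sum_kW_k^2\preceq(1+\rho^2)I$. Hence

$$z^{\mathsf T}\sum_kW_k(I+L_k)z\ge\|z\|^2-s\|z\|\sum_k\|W_kz\|\ge\big(1-s\sqrt{1+\rho^2}\big)\|z\|^2.$$

Thus $z^{\mathsf T}\bar D^{-1}z$ is a strict Lyapunov function for the linearization of (5).

For (b), all the $\nu_k$ in Appendix F are equal, so the mismatch there satisfies $1+\rho^2=s_0^{-2}$. As $t$ ranges over $(0,1)$, the vector $(1,t,\dots,t)$ attains every $\rho\in(0,\sqrt{K-1})$. The requirement $s_0<s$ is exactly $\rho>\rho_\kappa$.

For the quadratic instance, keep these noise levels and take $n=1$ and $J_k(w)=\frac12w^{\mathsf T}(I+sR_k)w$. The computation in (16) gives $DF(0)e=\bar d(1-s/s_0)e$. This eigenvalue is negative, so the origin is linearly unstable for (5). ∎

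**Corollary 3.** Let $\gamma=(0,g,-g,\dots,g,-g)\in\mathbb R^K$, indexed from zero modulo $K$. Put

$$\psi_{kj}(u)=K^{-1}\varphi_\sigma(\gamma_{k-j}+u).$$

Since $\varphi_\sigma$ is odd, (15) holds with $d=K^{-1}(\varphi_\sigma'(0),\varphi_\sigma'(g),\dots,\varphi_\sigma'(g))$. Since $\varphi_\sigma$ is bounded, its positive derivative takes arbitrarily small values. We can therefore choose $g$ so that $s_0<s$.

Carry out Steps 2–5 of Appendix F with these functions, and add the linear term $\sum_{j,r}\gamma_{k-j}w_{jr}$ to (19). This term leaves the Hessians unchanged and supplies the offsets in $\psi_{kj}$. The field (5) is then the one analyzed in those steps, so (b) and (c) hold. ∎
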